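\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A sharp test for global optimality of energy-constrained driving strategies for a fleet of power-limited trains on graded track}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rail operator can be paid to limit the energy that its fleet draws during designated time intervals. The Pontryagin principle supplies candidate driving strategies for this problem but does not show that they are optimal. We consider trains with constant maximum power, constant maximum braking force and quadratic resistance, on tracks with piecewise continuous gradients and no speed limits. Steep sections are allowed. We derive an exact formula, in which the gradient does not appear, for the difference in cost between a candidate and any other strategy. The formula gives an explicit sufficient test for a candidate to be the unique global optimum. For each train the test consists of an eigenvalue bound, a bound on the price changes, and a positivity condition that is automatic when the resistance has no linear term. The eigenvalue threshold cannot be raised. Under nondegeneracy conditions on the unrestricted journeys we deduce that every sufficiently small reduction on the intermediate intervals has a unique optimal strategy, and that the additional energy obeys a cubic law with an explicit coefficient. The general problem is shown to be weakly NP-hard, even with one restricted interval and arbitrarily gentle gradients.
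\end{abstract}

\noindent\textit{MSC 2020:} 49K15, 49N90, 90C26.

\noindent\textit{Key words and phrases:} Train control, energy consumption constraints, track gradient, sufficient conditions, global optimality.

\section{Introduction}

A moving train is a store of energy. A fleet can therefore draw less electricity during a period of high demand and still keep its timetable. Howlett, Kapsis and Pudney~\cite{hkp} recently formulated the problem of doing this at least cost. They derived necessary conditions, solved them numerically on level track, and named the reliable calculation of optimal strategies on graded track as the next task.

That task raises a prior question. For one train without intermediate constraints it is known that the necessary conditions determine the optimal strategy uniquely, even on steep track~\cite{alb13,alb16,khm}. This is why a solution to those conditions can be trusted. In the fleet problem the constraints are attached to times while the hills are attached to positions, and a train can gain by running early or late so as to bring the two into line. We will show that this effect can make the necessary conditions insufficient. We will also isolate it exactly and bound it without reference to the shape of the track.

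\subsection{Application}

Modulation of traction power for the benefit of the electricity network has been studied for high-speed services in France~\cite{pam}. An advice system that has solved the necessary conditions already holds the speed and adjoint profiles of every train. The test in this paper uses only those profiles and is applied to one train at a time.

\subsection{Preliminary problem description}

There are $m$ trains, each with its own track. All depart at time $0$ and arrive at time $T$. Times $0=t_0<t_1<\cdots<t_{n+1}=T$ are given, and the fleet may use at most $\cQ_k$ units of energy during $(t_k,t_{k+1})$. We seek the least total energy. The necessary conditions attach a price $1+w_k$ to energy used in the $k$th interval. We ask when a strategy that satisfies these conditions is better than every other feasible strategy.

\subsection{Summary of the main results}

All results are for the model of Section~\ref{s:model}, which includes the train used in the examples of~\cite{hkp}.

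Theorem~\ref{t:id} compares a candidate journey with an arbitrary journey. Under a positivity condition, which is automatic if the resistance has no linear term, the difference in weighted cost is a sum of non-negative terms minus one explicit term for each time $t_k$. The latter term vanishes if the two journeys pass the same position at time $t_k$.

Theorem~\ref{t:test} is the main result. Under the same positivity condition we attach two numbers to each train. The number $\varepsilon$ measures the total change in price, and $\Gamma$ is the largest eigenvalue of a matrix of order at most $n$. If
\[
\varepsilon\le 1\qquad\mbox{and}\qquad \Gamma+2\varepsilon/3<1
\]
for every train then the candidate is the unique global optimum for the fleet. If only the first inequality holds, its excess cost has an explicit bound that is quadratic in the price changes. Theorem~\ref{t:sharp} shows that the constant $1$ in the second inequality is best possible over the class of all tracks. The test is not claimed to be necessary on a particular track.

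Theorem~\ref{t:small} does not presuppose a solution to the constrained necessary conditions. It assumes that the unrestricted journeys are nondegenerate and that some train is holding speed at each $t_k$. It shows that all sufficiently small reductions on the intermediate intervals have a unique optimal strategy, which passes the test. For a reduction $\delta$ on a single interval $(t_1,t_2)$ the least additional energy is
\[
\frac{\delta^3}{(b_1+b_2)^2}+o(\delta^3),
\]
where $b_k$ is given explicitly by the unrestricted speeds and powers at time $t_k$.

Theorem~\ref{t:np} shows that the general problem, with journey times as part of the input, is weakly NP-hard for arbitrarily gentle gradients.

\subsection{Structure of the paper}

Section~\ref{s:not} lists the notation and Section~\ref{s:lit} reviews earlier work. The model is given in Section~\ref{s:model}. Section~\ref{s:ocp} contains the control problem, the theorems and their proofs. Section~\ref{s:con} concludes.

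\section{Notation}\label{s:not}

Forces, powers and energies are per unit mass. We omit the train index $j$ when only one train is involved, and we write $y_+=\max(y,0)$. The main symbols are
\begin{itemize}
\item position $x$, speed $v$, kinetic energy $K=v^2/2$,
\item tractive power $P\in[0,A]$, braking force $u_b\in[0,H_b]$,
\item resistance $r(v)$, with $\varphi(v)=vr(v)$ and $\psi(v)=v^2r'(v)$,
\item gradient acceleration $g(x)$, potential energy $G(x)$ with $G'=-g$,
\item weights $w_k\ge0$, prices $p_k=1+w_k$, price changes $\Delta_k=p_k-p_{k-1}$, and
\item the price function $p(t)=p_k$ for $t\in(t_k,t_{k+1})$.
\end{itemize}

\section{Literature review}\label{s:lit}

The theory for a single train on graded track is developed in~\cite{alb13,alb16,khm,liu}. These papers include existence and uniqueness results when energy has the same price at all times. Cost differentials for optimal journeys on level track are studied in~\cite{hp}. Kinetic energy has been used to obtain convex relaxations, as a function of position for a train~\cite{lu} and as a function of time for an energy-limited vehicle~\cite{moe}. The review~\cite{amb} discusses the loss of convexity caused by constraints on the power supply.

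\subsection{Strategies subject to energy consumption constraints}

Limits on the energy used in given time intervals were treated for one train in~\cite{how23,how25} and for simplified fleet models in~\cite{kap}. The closest work is~\cite{hkp}, from which we take the problem, the weighted cost and the modified adjoint variable $\eta$. We know of no earlier sufficiency theorem for this problem on graded track. Peak reduction by changes to the timetable is a different, combinatorial problem~\cite{bms}.

Two bodies of general theory are relevant. Second order conditions for bang-bang controls~\cite{om} establish local optimality. Shapley--Folkman estimates~\cite{ae,dd} bound the duality gap of a separable problem but do not certify a given solution of the necessary conditions. Our method belongs to the tradition of direct comparison using the adjoint variables~\cite{ls}, and Lemma~\ref{l:lag} is modelled on the Lyapunov inequality and its Green function proof~\cite[Chapter XI]{har}. What is specific to the present problem is the choice of adjoint variables that removes the gradient, and the exact form of the remainder at the price changes.

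\section{The basic train model}\label{s:model}

We use a point-mass train with maximum tractive acceleration $A/v$, a constant bound $H_b>0$ on the braking force, and resistance
\[
r(v)=r_0+r_1v+r_2v^2,\qquad r_0,r_1\ge0,\quad r_2>0.
\]
There is no regeneration. The equations of motion are
\begin{equation}\label{e:mot}
\dot x=v,\qquad \dot K=P-v\,[u_b+r(v)-g(x)].
\end{equation}
The function $g$ is continuous on $[0,X]$ apart from finitely many jumps. We assume that $g(X-)<H_b+r_0$, so that the train can stop at its destination. No other bound is placed on the gradient.

A \textit{journey} consists of measurable controls $P\in[0,A]$ and $u_b\in[0,H_b]$ and an absolutely continuous solution of~(\ref{e:mot}) with $x(0)=0$, $x(T)=X$, $v(0)=v(T)=0$ and $v>0$ on $(0,T)$. Controls that agree almost everywhere are identified. Speeds are bounded by a constant that depends only on the train and on $\sup|g|$, because $A/v-r(v)\to-\infty$ as $v\to\infty$.

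\section{The optimal control problem}\label{s:ocp}

A \textit{strategy} assigns a journey to each train. Train $j$ has its own distance $X_j$ and gradient $g_j$. Let $\cQ_k\in[0,\infty]$ be given for $k=0,\ldots,n$.

\begin{problem}\label{p:1}
Find a strategy that minimizes $J=\sum_j\int_0^TP_j\,dt$ subject to
\[
E_k:=\sum_{j=1}^m\int_{t_k}^{t_{k+1}}P_j\,dt\le\cQ_k\qquad(k=0,\ldots,n).
\]
\end{problem}

\subsection{The weighted cost function}

The weighted cost of a journey is $\cJ=\int_0^Tp(t)P(t)\,dt$. Suppose a strategy is feasible and satisfies $E_k=\cQ_k$ whenever $w_k>0$. If tildes denote any other feasible strategy then
\begin{equation}\label{e:weak}
\tilde J-J\ \ge\ \tilde J-J+\sum_kw_k(\tilde E_k-E_k)=\sum_j(\tilde\cJ_j-\cJ_j).
\end{equation}
Thus it suffices to bound $\tilde\cJ-\cJ$ from below for each train.

\subsection{Hamiltonian function and adjoint equations}\label{ss:adj}

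Take $x$ and $e=K+G(x)$ as state variables, so that $v=[2(e-G(x))]^{1/2}$ and $\dot e=P-u_bv-\varphi(v)$. These equations are locally Lipschitz where $v>0$, even if $g$ has jumps. The Hamiltonian is
\[
\mathcal H=-\lambda_0pP+\lambda v+\eta\,[P-u_bv-\varphi(v)].
\]
We use the maximum principle in the following form~\cite[Theorem 6.2.1]{vin}. If an arc with $v>0$ minimizes $\cJ$ among uniformly close arcs with the same end states, then there are a constant $\lambda_0\ge0$ and absolutely continuous functions $\lambda,\eta$, not all zero, such that almost everywhere the controls maximize $\mathcal H$ and $-(\dot\lambda,\dot\eta)$ lies in the generalized gradient of $\mathcal H$ with respect to $(x,e)$. The train passes the jumps of $g$ at finitely many times, so almost everywhere
\[
\dot\eta=-[\lambda-\eta u_b-\eta\varphi'(v)]/v,\qquad\dot\lambda=g(x)\dot\eta .
\]
When $\lambda_0=1$ the maximum condition is
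\begin{equation}\label{e:max}
(\eta-p)P=A(\eta-p)_+,\qquad\eta u_b=H_b\min(\eta,0).
\end{equation}
In general $p$ is replaced by $\lambda_0p$. Define
\[
q=\lambda v-\eta\,[u_bv+\varphi(v)].
\]
This function is absolutely continuous by~(\ref{e:max}), and $(\eta u_b)\dot{}=\dot\eta u_b$ almost everywhere. Differentiation gives $\dot q=-\dot\eta\,[v\dot v+u_bv+\varphi(v)-gv]$. Since $v\varphi'=\varphi+\psi$ we obtain
\begin{equation}\label{e:adj}
\dot\eta=\frac{\eta\psi(v)-q}{v^2},\qquad\dot q=-P\dot\eta .
\end{equation}
The gradient does not appear in this linear system. The variable $\eta$ is the modified adjoint variable of~\cite{hkp}. For later use, $Z=\eta\psi(v)-q$ satisfies
\begin{equation}\label{e:Z}
\dot Z=[\psi(v)+P]\,Z/v^2+\eta\psi'(v)\dot v .
\end{equation}

\subsection{Strategies of optimal type}

\begin{definition}
A journey is of \textit{optimal type} for $\bfw=(w_0,\ldots,w_n)$ if it begins with a phase of \textit{maximum acceleration}, ends with a phase of \textit{maximum brake}, and satisfies (\ref{e:max}) and~(\ref{e:adj}) for some locally absolutely continuous $\eta,q$ on $(0,T)$. A strategy is of optimal type if it is feasible, all its journeys are of optimal type for the same $\bfw$, and $E_k=\cQ_k$ whenever $w_k>0$.
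\end{definition}

By (\ref{e:max}) and~(\ref{e:adj}) the function $h=q+A(\eta-p)_+$ has a constant value $h_k$ on $(t_k,t_{k+1})$. Continuity of $q$ and $\eta$ gives
\begin{equation}\label{e:jump}
h_{k-1}-h_k=AB_k(\eta(t_k)),\qquad B_k(y):=(y-p_{k-1})_+-(y-p_k)_+ .
\end{equation}
A \textit{speedhold} phase is an interval on which $\eta=p_k$. Its speed $V_k$ is constant and satisfies $p_k\psi(V_k)=h_k$. Hence (\ref{e:jump}) relates successive driving speeds on any track.

\begin{lemma}\label{l:adj}
For a journey of optimal type, \textup{(i)} $q>0$ on $(0,T)$; \textup{(ii)} $\eta$ has exactly one zero, and $\dot\eta<0$ there; \textup{(iii)} $\eta v$ is bounded near $T$; and \textup{(iv)} there are arbitrarily small times at which $\dot\eta<0$ and $\eta>p_0$.
\end{lemma}

\begin{proof}
(i) If $\eta>0$ and $q\le0$ at some time then $\dot\eta>0$ and $\dot q\le0$. Both inequalities persist and the train can never brake, which is a contradiction. If $\eta\le0$ and $q\le0$ at some time, go back to the last time at which $\eta=1/2$. In between we have $P=0$, so $q$ is constant and the first case applies.

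(ii) The function $\eta$ is positive at the start and non-positive at the end. At any zero $\dot\eta=-q/v^2<0$.

(iii) Near $T$ the speed lies between two positive multiples of $T-t$, and $\dot\eta=\eta r'(v)-q/v^2$ with $q$ constant. Hence $\eta=O(1/(T-t))$.

(iv) In the initial phase $q+A\eta$ is constant, so $\eta$ is bounded there. If $\dot\eta\ge0$ on some interval $(0,t')$ in this phase then $q$ is non-increasing and $q\le\eta\psi(v)\to0$ as $t\downarrow0$. This contradicts~(i). Since $\eta\ge p_0$ for small $t$, the inequality $\dot\eta<0$ forces $\eta>p_0$.
\end{proof}

We remove the singular behaviour at departure as follows. Choose a time $t_*<t_1$, no later than the end of the initial phase, such that
\begin{equation}\label{e:freeze}
\eta(t_*)\psi(v(t))\le q(t_*)\qquad(0<t\le t_*).
\end{equation}
This is possible by Lemma~\ref{l:adj}(iv), because $v$ increases near $t=0$. If the initial phase raises the speed monotonically to a \textit{speedhold} before $t_1$, we may take $t_*$ to be the end of that phase. \textit{From now on, unless stated otherwise, we replace $\eta$ and $q$ on $[0,t_*]$ by their values at $t_*$.} Equations (\ref{e:max}) and~(\ref{e:jump}) and the constants $h_k$ are unaffected.

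\subsection{The cost differential}

Fix a journey of optimal type and consider any other journey of the same train. We compare the two at equal positions. For $\sigma\in[0,T]$ let $\theta(\sigma)$ be the time at which the second journey reaches $x(\sigma)$. Quantities without tildes are evaluated at time $\sigma$, and quantities with tildes at time $\theta(\sigma)$. Put
\[
s=\theta-\sigma,\qquad\rho=\frac{d\theta}{d\sigma}=\frac v{\tilde v},\qquad z=\tilde K-K .
\]
Thus $s$ is the lag, and $s(0)=s(T)=0$. Define
\begin{equation}\label{e:Phi}
\Phi(\rho)=\rho+\frac1{2\rho^2}-\frac32=\frac{(\rho-1)^2(2\rho+1)}{2\rho^2},
\end{equation}
\[
\omega_k(\sigma)=\sgn(\sigma-t_k)\,[B_k(\eta(\sigma))-B_k(\eta(t_k))]\qquad(k=1,\ldots,n).
\]
Note that $|\omega_k|\le|\Delta_k|$. Let $S_k$ be the set of $\sigma$ such that $t_k$ lies strictly between $\sigma$ and $\theta(\sigma)$. It is the open interval with ends $t_k$ and $\theta^{-1}(t_k)$.

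\begin{theorem}\label{t:id}
For every journey of optimal type and every other journey of the same train,
\begin{equation}\label{e:id}
\tilde\cJ-\cJ=\int_0^T\Big[q\Phi(\rho)-\tfrac12r_1\eta(\tilde v-v)^2\Big]d\sigma+N-A\sum_{k=1}^n\int_{S_k}\omega_k\rho\,d\sigma,
\end{equation}
where, with $M=(p(\theta)-\eta)_+\tilde P+(\eta-p(\theta))_+(A-\tilde P)$,
\[
N=\int_0^T\rho M\,d\sigma+\int_0^T\eta v(\tilde u_b-u_b)\,d\sigma+\frac12\int_0^{t_*}[q-\eta\psi(v)](1-\rho^{-2})\,d\sigma .
\]
Each of the three integrands in $N$ is non-negative.
\end{theorem}

\begin{proof}
The gradient cancels when we subtract the two equations of motion at equal positions:
\begin{equation}\label{e:z}
\frac{dz}{d\sigma}=\rho\tilde P-P-v(\tilde u_b-u_b)-v[r(\tilde v)-r(v)].
\end{equation}
On $(0,t_*)$ we have $P=A$ and $u_b=0$, so the right side is negative whenever $z>0$. Hence $z\le0$ and $\rho\ge1$ there. Together with (\ref{e:max}) and~(\ref{e:freeze}) this proves the last assertion.

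Near the destination $\tilde K=O(X-x)$, because the deceleration is bounded, while $K$ is at least a positive multiple of $X-x$. So $z=O(v^2)$ and $1/\rho$ is bounded. By Lemma~\ref{l:adj}(iii) all the integrals below converge and $\eta z\to0$ at both ends of the journey. Subtract $\int_0^T(\eta z)'d\sigma=0$ from $\tilde\cJ-\cJ=\int_0^T[p(\theta)\rho\tilde P-pP]\,d\sigma$ and use~(\ref{e:z}). This gives
\begin{align*}
\tilde\cJ-\cJ=\int_0^T\Big\{&(p(\theta)-\eta)\rho\tilde P+(\eta-p)P+\eta v(\tilde u_b-u_b)\\
&+\eta v[r(\tilde v)-r(v)]-\dot\eta z\Big\}\,d\sigma .
\end{align*}
We have $v[r(\tilde v)-r(v)]-\psi(v)z/v^2=-r_1(\tilde v-v)^2/2$ and $z/v^2=(\rho^{-2}-1)/2$. For $\sigma>t_*$ it follows from~(\ref{e:adj}) that
\[
\eta v[r(\tilde v)-r(v)]-\dot\eta z=q\Phi(\rho)-\tfrac12r_1\eta(\tilde v-v)^2-q(\rho-1).
\]
For $\sigma<t_*$ we have $\dot\eta=0$, and the same formula holds with the third term of $N$ added to the right side. It remains to evaluate the integral of
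\[
[(p(\theta)-\eta)\tilde P-q]\rho+[(\eta-p)P+q].
\]
The second bracket is $h(\sigma)$, and $\int_0^Th(\sigma)\,d\sigma=\int_0^Th(\theta)\rho\,d\sigma$. In the first bracket we substitute $(p(\theta)-\eta)\tilde P=M-A(\eta-p(\theta))_+$ and $q=h(\sigma)-A(\eta-p(\sigma))_+$. The integral becomes
\[
\int_0^T\Big\{M+h(\theta)-h(\sigma)+A(\eta-p(\sigma))_+-A(\eta-p(\theta))_+\Big\}\rho\,d\sigma .
\]
Now telescope over the times $t_k$ between $\sigma$ and $\theta$. By~(\ref{e:jump}) each of them contributes $-A\omega_k(\sigma)$ to the expression in braces. This proves~(\ref{e:id}).
\end{proof}

\subsection{A test for global optimality}

Call a journey of optimal type \textit{regular} if $q-r_1\eta_+v^2$ has a positive lower bound. By Lemma~\ref{l:adj} every journey of optimal type is regular when $r_1=0$, since $q$ is continuous, positive and constant near both ends. For a regular journey choose a measurable function $\kappa$ and a constant $\kappa_0$ with
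\[
0<\kappa_0\le\kappa\le q-r_1\eta_+v^2 .
\]
By~(\ref{e:Phi}) we have $(\tilde v-v)^2/2\le v^2\Phi(\rho)$. Therefore
\begin{equation}\label{e:low}
\tilde\cJ-\cJ\ \ge\ \int_0^T\kappa\Phi(\rho)\,d\sigma+N-\mathcal D,\qquad\mathcal D:=A\sum_k\int_{S_k}\omega_k\rho\,d\sigma .
\end{equation}
In particular a regular journey of optimal type minimizes $\cJ$ among all journeys that pass the same positions at times $t_1,\ldots,t_n$. To deal with the other journeys define
\[
\varepsilon=\frac A{\kappa_0}\sum_{k=1}^n|\Delta_k|,\qquad L_k=\sup_{\sigma\ne t_k}\frac{\omega_k(\sigma)_+}{|\sigma-t_k|},\qquad R(t)=\int_0^t\frac{d\sigma}{3\kappa},
\]
and let $\cG$ be the symmetric Green function
\[
\cG(\sigma,\sigma')=R(\sigma)\,[R(T)-R(\sigma')]/R(T)\qquad(\sigma\le\sigma').
\]
Each $L_k$ is finite because $\omega_k$ is bounded and $\eta$ is locally Lipschitz. For indices with $L_k>0$ put $d_k=|\Delta_k|/L_k$ and $I_k=[t_k-d_k,t_k+d_k]\cap[0,T]$. Let $\Gamma$ be the largest eigenvalue of the matrix
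\[
\Big(A\sqrt{L_kL_l}\ \max_{I_k\times I_l}\cG\Big)_{k,l}
\]
formed from these indices, with $\Gamma=0$ if there are none. Since $0\le\cG\le R(T)/4$ we always have
\begin{equation}\label{e:simple}
\Gamma\le\frac A{12}\sum_kL_k\int_0^T\frac{dt}\kappa .
\end{equation}
A regular journey \textit{passes the test} if $\varepsilon\le1$ and $\Gamma+2\varepsilon/3<1$.

\begin{theorem}\label{t:test}
Consider a regular journey of optimal type with $\varepsilon\le1$.
\begin{itemize}
\item[\textup{(a)}] Every journey of the same train satisfies
\[
\tilde\cJ\ \ge\ \cJ-\frac{(A\sum_k|\Delta_k|)^2}{24-16\varepsilon}\int_0^T\frac{dt}\kappa .
\]
\item[\textup{(b)}] If the journey passes the test then it is the unique minimizer of $\cJ$.
\end{itemize}
Consequently a strategy of optimal type in which every journey passes the test is the unique solution of Problem~\ref{p:1}. If every journey is regular with $\varepsilon\le1$, then $J$ exceeds the infimum in Problem~\ref{p:1} by at most the sum of the errors in \textup{(a)} over the trains that fail the test.
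\end{theorem}

The function $\Phi$ grows only linearly as $\rho\to\infty$, so a quadratic estimate of the lag is not available. We use the following estimate instead.

\begin{lemma}\label{l:lag}
Let $\varepsilon\le1$ and let $F$ be a signed measure on $[0,T]$ with total variation at most $\varepsilon\kappa_0$. Then
\[
\int s\,dF\le\int_0^T\kappa\Phi(\rho)\,d\sigma+\frac1{2(1-2\varepsilon/3)}\iint\cG\,dF\,dF .
\]
\end{lemma}

\begin{proof}
We first show that for $|\zeta|\le\varepsilon$ and $\rho>0$,
\begin{equation}\label{e:conj}
\zeta(\rho-1)\le\Phi(\rho)+\zeta^2/(6-4\varepsilon).
\end{equation}
Write $\zeta=1-u^3$ with $u\ge0$. The arithmetic--geometric mean inequality gives $u^3\rho+1/(2\rho^2)\ge3u^2/2$, so
\[
\zeta(\rho-1)-\Phi(\rho)\le\frac{(1-u)^2(1+2u)}2=\frac{\zeta^2(1+2u)}{2(1+u+u^2)^2}.
\]
If $u\ge1$ then $(1+u+u^2)^2\ge3(1+2u)$ and the right side is at most $\zeta^2/6$. If $u\le1$ then $(1+u+u^2)^2-(1+2u)(1+2u^3)=3u^2(1-u^2)\ge0$, and the right side is at most $\zeta^2/(6-4\zeta)$. This proves~(\ref{e:conj}).

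Let $f(\sigma)=F((\sigma,T])-c$, with the constant $c$ chosen so that $\int f\,dR=0$. Then $|f|\le\varepsilon\kappa_0$. Fubini's theorem and $s(0)=s(T)=0$ give
\[
\int s\,dF=\int_0^Tf\,(\rho-1)\,d\sigma,\qquad\int_0^T\frac{f^2}{3\kappa}\,d\sigma=\iint\cG\,dF\,dF .
\]
Apply (\ref{e:conj}) with $\zeta=f/\kappa$, multiply by $\kappa$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:test}]
(a) We have $\int_{S_k}\rho\,d\sigma=|s(t_k)|$ and $\omega_k\le|\Delta_k|$. Thus $\mathcal D\le\int s\,dF$, where $F$ has an atom of mass $A|\Delta_k|\sgn s(t_k)$ at each $t_k$. The result follows from (\ref{e:low}), Lemma~\ref{l:lag} and $\cG\le R(T)/4$.

(b) Indices with $L_k=0$ make no positive contribution to $\mathcal D$ and are omitted. For the others we have $\omega_k(\sigma)\le L_k\min(|\sigma-t_k|,d_k)$. Let $u_k$ be the smaller of $d_k$ and the length of $S_k$.

\smallskip
\textbf{If \boldmath$s(t_k)\ge0$.} The interval $S_k$ lies to the left of $t_k$. By Fubini's theorem,
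\begin{align*}
A\int_{S_k}\omega_k\rho\,d\sigma&\le AL_k\int_0^{u_k}[\theta(t_k-u)-t_k]\,du\\
&=AL_k\int_0^{u_k}s(t_k-u)\,du-\tfrac12AL_ku_k^2 .
\end{align*}
Let $F_k$ be the measure with density $AL_k$ on $(t_k-u_k,t_k)$.

\smallskip
\textbf{If \boldmath$s(t_k)<0$.} The interval $S_k$ lies to the right of $t_k$, and the same calculation holds with $-s(t_k+u)$ in place of $s(t_k-u)$. Let $F_k$ have density $-AL_k$ on $(t_k,t_k+u_k)$.

\smallskip
In both cases $F_k$ is supported in $I_k$ and has total variation $AL_ku_k\le A|\Delta_k|$. Put $F=\sum F_k$ and $\xi_k=(AL_k)^{1/2}u_k$. Then $\mathcal D\le\int s\,dF-|\xi|^2/2$, and $\iint\cG\,dF\,dF\le\Gamma|\xi|^2$ by the definition of $\Gamma$. Lemma~\ref{l:lag} and~(\ref{e:low}) give
\[
\tilde\cJ-\cJ\ \ge\ N+\frac12\Big(1-\frac\Gamma{1-2\varepsilon/3}\Big)|\xi|^2\ \ge\ 0 .
\]
If $\tilde\cJ=\cJ$ then $N=0$ and $\xi=0$. Hence $\mathcal D\le0$, and (\ref{e:low}) forces $\rho\equiv1$. The speed profiles therefore agree. Since $N=0$ and $\eta$ has only one zero, the braking controls agree, and then so do the powers by~(\ref{e:z}).

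The statements about the fleet follow from~(\ref{e:weak}).
\end{proof}

\begin{remark}
If $\bfw=\boldsymbol0$ then $\varepsilon=\Gamma=0$. For regular journeys in our model this recovers the classical uniqueness theorem~\cite{alb16,khm}. Theorem~\ref{t:test} also applies to trains with different parameters and masses, since each term in~(\ref{e:weak}) is then simply multiplied by a mass.
\end{remark}

\begin{example}
We evaluate the test from the rounded values in~\cite[Example 1]{hkp}. There $A=3$, $r(v)=6.75\times10^{-3}+5\times10^{-5}v^2$, $T=2400$ and $(t_1,t_2)=(750,1350)$. The limit $\cQ_1=400$ is a reduction of about $41\%$. The tabulated driving speeds are $27.04$ and $25.62$, and the speeds at $t_1$ and $t_2$ are $30.59$ and $22.19$. These give $w_1\approx0.107$, $h_0=h_2\approx1.977$, $h_1\approx1.861$ and $\eta(t_1)=\eta(t_2)\approx1.039$.

Take $t_*$ at the start of the first \textit{speedhold} and $\kappa\equiv h_1$. On each transition $|\dot\eta|$ is largest at $t_k$, so (\ref{e:adj}) gives $L_1\approx1.19\times10^{-3}$ and $L_2\approx1.47\times10^{-3}$. We find $\varepsilon\approx0.34$, $\Gamma\approx0.70$ and $\Gamma+2\varepsilon/3\approx0.93$, so the journey passes. The same calculation applies if arbitrary hills are placed in the \textit{speedhold} sections, provided the speed can still be held and each section has no net rise. The two deeper reductions in the same table have $\varepsilon>1$ and are not covered. \hfill$\Box$
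\end{example}

\subsection{The threshold cannot be raised}

\begin{theorem}\label{t:sharp}
Fix a train with $r_1=0$ and a number $\Gamma_0>1$. There are instances of Problem~\ref{p:1} with $n=1$ and two trains on identical tracks, and strategies of optimal type for them, in which $\Gamma$ is arbitrarily close to $\Gamma_0$, $\varepsilon$ is arbitrarily small, and feasible strategies with arbitrarily close speed profiles use less energy.
\end{theorem}

\begin{proof}
\textbf{The journey.} Choose $V>0$ with $\varphi(V)<A$ and write $\psi_0=\psi(V)$. Let $t_1=\tau$ and $T=2\tau$, with $\tau$ large. The function $[\psi(v)-\psi_0]/v^2$ increases without bound, so we can choose $W>V$ with
\[
L:=[\psi(W)-\psi_0]/W^2=6\psi_0\Gamma_0/(A\tau).
\]
Let $\ell>0$ be small. Constants in $O(\cdot)$ may depend on $\tau$ but not on $\ell$.

The train accelerates on level track to speed $V$ and holds it until time $t_1-\ell$, with $p_0=1$. It then uses $P=A$ while its speed rises linearly to $W$ at time $t_1$. After $t_1$ it uses $P=0$ while its speed falls at the same rate. We define $g$ on this section so that (\ref{e:mot}) holds with $u_b=0$. The section is a short dip.

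Solve (\ref{e:adj}) from $(\eta,q)=(1,\psi_0)$ at time $t_1-\ell$. By~(\ref{e:Z}) we have $\dot\eta>0$ on $(t_1-\ell,t_1]$. Since $\eta$ and $q$ change by $O(\ell)$, the derivative $\dot\eta$ first returns to zero at a time $t_1+\ell+O(\ell^2)$ and a speed $V_1=V+O(\ell)$. End the dip there and let $p_1>1$ be the value of $\eta$. The rest of the track is level, and the journey finishes with \textit{speedhold} at $V_1$, \textit{coast} until $\eta=0$, and \textit{maximum brake}. The length of the hold is chosen so that the train stops at time $T$. On the level sections the usual adjoint functions~\cite{hkp} satisfy (\ref{e:max}) and~(\ref{e:adj}).

This journey is of optimal type. Give it to both trains, let $\cQ_0=\infty$, and let $\cQ_1$ be their combined consumption after $t_1$. Take $t_*$ at the start of the first hold and $\kappa=q=\psi_0+O(\ell)$. We have $w_1=O(\ell)$, and both $\dot\eta(t_1)$ and $L_1$ equal $L+O(\ell)$. Hence $\varepsilon\to0$ and $\Gamma\to AL\tau/(6\psi_0)=\Gamma_0$ as $\ell\to0$.

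\smallskip
\textbf{A better journey.} The initial and final phases have durations bounded independently of $\tau$. So for large $\tau$ there is a smooth function $\chi$, supported strictly between the start of the first hold and the end of the second, with $\chi=1$ on $[t_1-1,t_1+1]$ and $\int\chi'^2\le(1+\Gamma_0)/\tau$. Fix $\tau$ and $\chi$.

For a real number $a$ with $|a|\ll\ell$ define a second journey as follows. Before the dip it has lag $s=a\chi$. In the dip it uses full power until the clock shows $t_1$ and then coasts. In the dip the two controls differ only on a $\sigma$-interval of length $|a|(1+o(1))$, so (\ref{e:z}) gives $\rho-1=O(|a|)$ there. The lag on leaving the dip is $\bar a=a(1+O(\ell))$. After the dip let $s=\bar a\chi$, plus a correction on an interval of length $\ell$ that makes $s'$ continuous. The correction vanishes at both ends of that interval and has first and second derivatives $O(|a|)$ and $O(|a|/\ell)$. For small $a$ no additional braking is needed and the power is admissible, because $0<P<A$ on the holds.

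By construction $N=0$. The interval $S_1$ has length $|a|(1+o(1))$, and on it $\omega_1=\dot\eta(t_1)|\sigma-t_1|(1+o(1))$. Since $\Phi''(1)=3$, Theorem~\ref{t:id} gives
\begin{align*}
\tilde\cJ-\cJ&=\frac{a^2}2\Big[3\psi_0\int\chi'^2-AL+O(\ell)\Big]+o(a^2)\\
&\le\frac{a^2}2\Big[\frac{3\psi_0(1-\Gamma_0)}\tau+O(\ell)\Big]+o(a^2).
\end{align*}
For small $\ell$ this is negative for all small $a\ne0$ of either sign.

\smallskip
\textbf{A better strategy.} By~(\ref{e:z}) the energy used before time $t_1$ changes by $-(A+\psi_0)a+O(a^2)$, and it is continuous in $a$. For each small $a>0$ we can therefore find a small $a'<0$ such that the two changes cancel. Run one train with $a$ and the other with $a'$. Then $E_0$ is unchanged and $E_0+p_1E_1$ is smaller. Hence $E_1$ and $J$ are both smaller.
\end{proof}

\subsection{Optimal strategies for small reductions}

Let $n\ge2$ and $\cQ_0=\cQ_n=\infty$. Suppose each train has a journey of optimal type for $\bfw=\boldsymbol0$, which we call its \textit{unrestricted journey}. Let $J^0$ and $E_k^0$ be the corresponding fleet energies. A train is \textit{holding} at $t_k$ if $t_k$ is interior to a \textit{speedhold} phase, $g$ is continuous at $x(t_k)$ and $0<P(t_k)<A$. We assume the following about the unrestricted journeys and their original adjoint functions.
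\begin{itemize}
\item[(A1)] Each journey contains a \textit{speedhold} phase with $0<P<A$, and $q>r_1\eta_+v^2$ on $(0,T)$. The inequality is automatic if $r_1=0$.
\item[(A2)] At each of $t_1,\ldots,t_n$, every train is either holding or has $\eta\ne1$.
\item[(A3)] At each of $t_1,\ldots,t_n$, at least one train is holding.
\end{itemize}
With $v$ and $P$ denoting the unrestricted speed and power of train $j$ at time $t_k$, define
\[
b_{j,k}=v\left[\frac{6P(A-P)}{A\varphi''(v)}\right]^{1/2},\qquad b_k=\sum_jb_{j,k}>0 .
\]
A train that is not holding has $P\in\{0,A\}$ near $t_k$, so its coefficient is zero.

\begin{theorem}\label{t:small}
Assume \textup{(A1)--(A3)}. There is $\delta_0>0$ such that, whenever $|\cQ_k-E_k^0|\le\delta_0$ for $1\le k<n$, Problem~\ref{p:1} has a unique solution. This solution is of optimal type and each of its journeys passes the test. If $\cQ_k=E_k^0-\delta D_k$ for fixed real numbers $D_1,\ldots,D_{n-1}$, then the least total energy $J(\delta)$ satisfies
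\begin{equation}\label{e:cubic}
\lim_{\delta\downarrow0}\frac{J(\delta)-J^0}{\delta^3}=\min\Big\{\sum_{k=1}^n\frac{|y_k|^3}{b_k^2}\ :\ y_k-y_{k+1}\ge D_k\ \ (1\le k<n)\Big\}.
\end{equation}
For $n=2$ and $D_1=1$ the right side equals $(b_1+b_2)^{-2}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: a feasible strategy.} Let $y$ satisfy the constraints in~(\ref{e:cubic}) strictly, and put $y_{j,k}=y_kb_{j,k}/b_k$. Suppose train $j$ is holding at $t_k$ with speed $V$ and power $P$. Its acceleration there can take any value between $-P/V$ and $(A-P)/V$. Fix $\nu\in(0,1)$. Add to its speed a triangular pulse with vertex at time $t_k$, signed height $\delta y_{j,k}/V$, and slopes $\nu(A-P)/V$ and $-\nu P/V$. The pulse changes the distance by $O(\delta^2)$. Cancel this by a smooth speed change of size $O(\delta^2)$ on a fixed interval shortly after $t_k$.

For small $\delta$ the new journey is admissible and has no additional braking. By the energy balance, the energy it has used by time $t_k$ changes by $\delta y_{j,k}+O(\delta^2)$. Hence the fleet is feasible. The modification at $t_k$ increases the total energy by
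\[
\int[\varphi(\tilde v)-\varphi(V)-\varphi'(V)(\tilde v-V)]\,dt=\frac{\delta^3|y_{j,k}|^3}{\nu\,b_{j,k}^2}+O(\delta^4).
\]
Sum over $j$ and $k$. Letting $\nu\uparrow1$ and letting $y$ approach the minimizer shows that the upper limit in~(\ref{e:cubic}) is at most the right side.

\smallskip
\textbf{Step 2: small weights.} We show that for small $\bfw$ each train has a journey of optimal type that passes the test. Let $\eta^0,q^0$ be the original adjoint functions of its unrestricted journey. By Lemma~\ref{l:adj} we can choose $\alpha<t_1$ inside the initial phase so that $\dot v\ge1$ on $(0,\alpha]$, $\eta^0(\alpha)>1$ and $\dot\eta^0(\alpha)<0$. Choose $\beta\in(t_n,T)$ with $\eta^0(\beta)<0$.

Let $\mathcal C$ be the class of journeys that agree with the unrestricted journey outside $(\alpha,\beta)$ and whose speed on $[\alpha,\beta]$ is at least half the least unrestricted speed there. The equations for $(x,e)$ are affine in the controls. Hence $\mathcal C$ is compact under uniform convergence of states and weak* convergence of controls, and $\cJ$ has a minimizer in $\mathcal C$. As $\bfw\to\boldsymbol0$ every limit of these minimizers minimizes the unweighted energy. By Theorem~\ref{t:test} with $\bfw=\boldsymbol0$ it is the unrestricted journey. So for small $\bfw$ the speed bound is inactive and the maximum principle applies on $[\alpha,\beta]$.

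Normalize the multipliers by $\lambda_0+|\eta(\alpha)|+|q(\alpha)|=1$. They solve~(\ref{e:adj}), so they are uniformly bounded and Lipschitz. Any uniform limit as $\bfw\to\boldsymbol0$ solves (\ref{e:adj}) for the unrestricted journey. It also satisfies the maximum condition for $P$, since the equation
\[
\int_\alpha^\beta[A(\eta-\lambda_0p)_+-(\eta-\lambda_0p)P]\,dt=0
\]
passes to the limit. On the phase in (A1) the limit must have $\eta=\lambda_0$ and $q=\lambda_0\psi(V)$. By linearity it equals $\lambda_0(\eta^0,q^0)$ everywhere, and the normalization gives $\lambda_0>0$. Thus for small $\bfw$ we may rescale so that $\lambda_0=1$. Then $(\eta,\dot\eta,q)\to(\eta^0,\dot\eta^0,q^0)$ uniformly on $[\alpha,\beta]$.

Extend $\eta,q$ to $(0,T)$ by~(\ref{e:adj}). At $\beta$ we have $\eta<0<q$, and this persists afterwards. At $\alpha$ we have $Z<0$ and $\eta>p_0$. If $Z$ had a last zero before $\alpha$ then $\eta$ would be positive there, and (\ref{e:Z}) would make $Z$ positive just after it. So $\dot\eta<0$ and $\eta>p_0$ on $(0,\alpha]$, and the journey is of optimal type.

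Take $t_*=\alpha$. By (A1) we can use one positive constant $\kappa$ for all small $\bfw$, so $\varepsilon\to0$. By (A2) there is a fixed neighbourhood of $t_k$ on which either $\dot\eta\to0$ uniformly or $\omega_k=0$ for small $\bfw$. Outside it we use $|\omega_k|\le|\Delta_k|\to0$. Hence $L_k\to0$, and $\Gamma\to0$ by~(\ref{e:simple}). The journey passes the test and is the unique minimizer of $\cJ$ among all journeys. By uniqueness and compactness of $\mathcal C$, the resulting fleet energies $E_k(\bfw)$ are continuous for small $\bfw$.

\smallskip
\textbf{Step 3: the optimal weights.} For $\bfw\ge\boldsymbol0$ with $w_0=w_n=0$ consider the continuous function
\[
\Theta(\bfw)=\sum_j\inf\cJ_j-\sum_{k=1}^{n-1}w_k\cQ_k .
\]
For small $\delta_0$, Step 1 gives a strategy with $E_k\le E_k^0-2\delta_0$ for $1\le k<n$ and $J\le J^0+C\delta_0^3$, where $C$ is a constant. Therefore $\Theta(\bfw)\le\Theta(\boldsymbol0)+C\delta_0^3-\delta_0\sum w_k$. So $\Theta$ attains its maximum at some $\bfw$ with $\sum w_k\le C\delta_0^2$. Choose $\delta_0$ so small that Step 2 applies near this point. For nearby admissible $\bfw'$,
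\[
\sum_{k=1}^{n-1}(w_k'-w_k)[E_k(\bfw')-\cQ_k]\le\Theta(\bfw')-\Theta(\bfw)\le0 .
\]
Vary one coordinate at a time and use continuity. This gives $E_k(\bfw)\le\cQ_k$, with equality if $w_k>0$. The strategy is of optimal type, and by Theorem~\ref{t:test} it is the unique solution.

\smallskip
\textbf{Step 4: the lower bound.} Compare each optimal journey with the unrestricted journey, using Theorem~\ref{t:id} with $\bfw=\boldsymbol0$ and $t_*=\alpha$. By Step 1 and~(\ref{e:low}), both $\int\Phi(\rho)\,d\sigma$ and $N$ are $O(\delta^3)$. By~(\ref{e:Phi}), $\Phi(\rho)$ is at least a positive multiple of $\min\{|\rho-1|,(\rho-1)^2\}$ and of $(\tilde v-v)^2$. Hence
\[
\int_0^T\big(|\rho-1|+|\tilde v-v|+v|\tilde u_b-u_b|\big)\,d\sigma=O(\delta^{3/2}).
\]
For the braking term we have used the bound on $N$ and split the integral at distance $\delta^{3/2}$ from the simple zero of $\eta$. In particular $s=O(\delta^{3/2})$. Also $z\to0$ uniformly on compact subsets of $(0,T)$, because $z\to0$ in the mean and $dz/d\sigma$ is bounded wherever $|z|\le K/2$. Integrating (\ref{e:z}) shows that the energy used by time $t_k$ exceeds its unrestricted value by $z(t_k)+O(\delta^{3/2})$.

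\smallskip
\textbf{If \boldmath$\eta(t_k)\ne1$.} On a fixed neighbourhood of $t_k$ the bound on $N$ gives $\int\rho|\tilde P-P|\,d\sigma=O(\delta^3)$. By~(\ref{e:z}) the variation of $z$ there is $O(\delta^{3/2})$, and so is its mean. Thus $z(t_k)=o(\delta)$.

\smallskip
\textbf{If the train is holding at \boldmath$t_k$.} Apart from a braking term with integral $o(\delta)$, equation~(\ref{e:z}) gives $-P-o(1)\le dz/d\sigma\le A-P+o(1)$ as $\delta\to0$ and $\sigma\to t_k$, where $P=P(t_k)$. So $|z|$ lies above a triangle of height $|z(t_k)|-o(\delta)$ whose slopes have magnitudes $P+o(1)$ and $A-P+o(1)$. On the hold $\eta=1$ and $q=\psi(V)$. Since $3\psi(V)/V^2-r_1=\varphi''(V)$, the first integrand in~(\ref{e:id}) equals $(1+o(1))\varphi''(V)z^2/(2V^2)$ there. Its integral near $t_k$ is therefore at least
\[
(1+o(1))\,\big(|z(t_k)|-o(\delta)\big)_+^3\big/\,b_{j,k}^2 .
\]
In particular $z(t_k)=O(\delta)$.

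\smallskip
Put $y_k=\delta^{-1}\sum_jz_j(t_k)$. These numbers are bounded, and feasibility gives $y_k-y_{k+1}\ge D_k-o(1)$. H\"older's inequality gives $\sum|z_j|^3/b_{j,k}^2\ge|\sum z_j|^3/b_k^2$, with both sums over the holding trains. The remaining contributions to~(\ref{e:id}) are non-negative. Hence $J(\delta)-J^0\ge\delta^3\sum_k|y_k|^3/b_k^2-o(\delta^3)$. Passing to a convergent subsequence of $y$ completes the proof of~(\ref{e:cubic}). The formula for $n=2$ is the equality case of the same H\"older inequality.
\end{proof}

\begin{remark}
Step 1 gives the leading order allocation in closed form. At each time $t_k$ the trains should share the change in kinetic energy in proportion to $b_{j,k}$. The track enters only through the unrestricted speeds and powers at those times.
\end{remark}

\subsection{The general problem is NP-hard}

\begin{theorem}\label{t:np}
Fix the train of Example~\textup1, with $H_b=0.3$, and any sufficiently small rational $\gamma>0$. It is NP-hard to decide whether Problem~\ref{p:1} has a feasible strategy with $J\le J_0$, even when only one interval is restricted and each track has five sections on which $g=\pm\gamma$. Times, distances, the energy limit and $J_0$ are rational inputs written in binary.
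\end{theorem}

\begin{proof}
We reduce from \textsc{Subset Sum}, which is NP-complete~\cite{gj}: given positive integers $a_1,\ldots,a_m$ and $b\le\sum a_j$, decide whether some subset of the $a_j$ has sum $b$. Constants below do not depend on these integers.

Put $V=25$, $U=20$, $c=\varphi'(U)$ and $w=\varphi'(V)/c-1>0$. Let $\Lambda$ be a large constant integer multiple of $m$, and let $\tau=(\Lambda\sum a_j)^2$. Take $t_1=\tau$, $t_2=2\tau$, $T=3\tau$ and $X_j=X=(2V+U)\tau$. Put $x_1=V\tau$ and $x_2=(V+U)\tau$. Track $j$ has
\[
G_j(x)=-\gamma\min\{|x-x_1|,\ |x-x_1-\Lambda a_j|\}\qquad(x\le x_2),
\]
and $G_j$ increases with slope $\gamma$ after $x_2$. Thus it has two summits of equal height followed by a valley.

Suppose train $j$ is at $x_i+y_i$ at time $t_i$ for $i=1,2$. Define
\begin{align*}
\hat E_j(y)&=\tau\varphi\big(U+\tfrac{y_2-y_1}\tau\big)+G_j(x_2+y_2)-G_j(x_1+y_1),\\
\hat J_j(y)&=\tau\Big[\varphi\big(V+\tfrac{y_1}\tau\big)+\varphi\big(U+\tfrac{y_2-y_1}\tau\big)+\varphi\big(V-\tfrac{y_2}\tau\big)\Big]+G_j(X)-G_j(0).
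\end{align*}
Both are uniformly Lipschitz in $y$. By the energy balance and Jensen's inequality the train uses at least $\hat J_j(y)$ in total and at least $\hat E_j(y)-O(1)$ during $(t_1,t_2)$.

Let $Y_j=\{(0,0),(\Lambda a_j,0)\}$. We claim that, in the $\ell^1$ distance,
\begin{equation}\label{e:well}
(\hat J_j+w\hat E_j)(y)-(\hat J_j+w\hat E_j)(0)\ge w\gamma\operatorname{dist}(y,Y_j).
\end{equation}
The terms containing $\varphi$ contribute $\tau f(y/\tau)$, where $f$ is a fixed strictly convex function. By the choice of $w$ it has minimum $f(0)=0$. If $|y|_1\le10\tau$ then the terms containing $G_j$ contribute exactly the right side of~(\ref{e:well}). If $|y|_1\ge10\tau$ then convexity gives $\tau f(y/\tau)\ge c_0|y|_1$, with $c_0>0$ independent of $\gamma$, and the other terms contribute at least $-w\gamma|y|_1$. So (\ref{e:well}) holds if $\gamma\le c_0/(2w)$.

Since $(\Lambda a_j)^2\le\tau$, moving from the first point of $Y_j$ to the second changes $\hat E_j$ by $-c\Lambda a_j+O(1)$ and $\hat J_j$ by $wc\Lambda a_j+O(1)$. At either point both bounds are attained to within $O(1)$. Indeed, if $\gamma<r_0$ then near the speeds $U$ and $V$ the train can hold, accelerate and slow down by coasting anywhere on the track. Let it accelerate to the first mean speed, coast to the second after $t_1$, accelerate after $t_2$, and brake at the end. Each transition takes bounded time. A change of $O(1/\tau)$ in the last driving speed gives exact arrival.

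For a suitable integer constant $c_1$ set $\cQ_0=\cQ_2=\infty$ and
\[
\cQ_1=\sum_j\hat E_j(0)-c\Lambda b+c_1m,\qquad J_0=\sum_j\hat J_j(0)+wc\Lambda b+c_1m .
\]
If a subset has sum $b$, use the second point of $Y_j$ for the trains in that subset and the first point for the others. This strategy is feasible and has $J\le J_0$.

Conversely, take a feasible strategy with $J\le J_0$. Then $J+wE_1\le J_0+w\cQ_1$, so by~(\ref{e:well}) the sum over $j$ of the distances to $Y_j$ is $O(m)$. Let $b'$ be the sum of $a_j$ over the trains that are nearer to the second point. The limit $\cQ_1$ gives $\Lambda(b-b')\le O(m)$ and the bound $J_0$ gives $\Lambda(b'-b)\le O(m)$. Hence $b'=b$ if $\Lambda/m$ is large enough. All the data can be computed in polynomial time.
\end{proof}

\section{Conclusions}\label{s:con}

For power-limited trains with quadratic resistance we have found an exact comparison between a journey of optimal type and any other journey on the same graded track. A regular journey can be improved only by changing its position at a time when the price changes. When the test in Theorem~\ref{t:test} is passed, no such change is profitable and the necessary conditions identify the unique optimal strategy for the fleet. The threshold is best possible over all tracks. Under (A1)--(A3) the test succeeds for all small reductions, and their cost follows a cubic law.

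Several questions remain. The test is only sufficient on a given track, and Theorem~\ref{t:small} does not give a numerical value for $\delta_0$. The reduction in Theorem~\ref{t:np} uses very long journeys and does not exclude efficient approximation. We have not treated speed limits, regenerative braking or other traction curves.

\end{document}
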